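# Strong Convergence of the Proximal Process for Degenerate Convex Variational Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the PROX-regularization, in the norm of $H^1$, of variational problems and inequalities whose convex integrand $W(\nabla u)$ need not be strictly convex. The integrand is coercive and has a locally Lipschitz gradient of matching polynomial growth, the load is locally in $H^1$, and obstacles have locally integrable second derivatives of the same growth exponent. We prove that the unmodified proximal iterates converge strongly whenever the functional grows quadratically in the $L^2$-norm, modulo a finite-dimensional subspace. No smoothness of the solution is needed. The exponent two is sharp: for every $q>2$ there is a planar problem with constant load and growth of order $q$ whose iterates converge only weakly. For a class of isotropic scalar integrands, with zero boundary values on a domain with connected exterior, the growth condition can be dropped if the minimizer is unique or the load is constant. The results cover the relaxed double-well problem and the two-material optimal design problem.

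**Key words.** Proximal point method, strong convergence, degenerate convex functionals, variational inequalities, microstructure, optimal design.

**AMS Subject Classification.** Primary: 65K10; Secondary: 49J45, 49J40.

## 1. Introduction

Let $\Omega\subset\mathbb R^n$ be a bounded Lipschitz domain with boundary $\Gamma$, and let $V=H^1(\Omega)^m$. We consider the problem

$$J(u)=\int_\Omega\big(W(\nabla u)+G(u-\psi)-f\cdot u\big)\,dx+B(u|_\Gamma)\to\inf,\qquad u\in V, \tag{1}$$

with convex $W$, $G$ and $B$. Both $G$ and $B$ may take the value $+\infty$, so (1) includes obstacles, Dirichlet and Signorini conditions, and given friction. The solution set $U^0$ is supposed to be nonempty.

The proximal process of Martinet (1970) and Rockafellar (1976) replaces (1) by a sequence of uniformly well-posed problems. Its iterates converge weakly to a solution. Güler (1991), building on Baillon (1978), showed that in a general Hilbert space they need not converge strongly; see also Hundal (2004). These counterexamples are abstract, and it is natural to ask whether the defect occurs in concrete problems (cf. Borwein *et al.*, 2015; Pörner and Wachsmuth, 2016).

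For elliptic problems, Kaplan and Tichatschke (1993) proved strong convergence under their Condition $(*)$: the functional is strongly convex, in the norm of $V$, on a subspace of finite defect. Strict convexity of $W$ also suffices (Visintin, 1984). In both cases the reason is that every weakly convergent minimizing sequence converges strongly. Another sufficient condition, evenness of $J$ (Bruck, 1975), is destroyed by a load.

The integrands produced by relaxation are affine on whole segments. Examples arise in phase transitions (Carstensen and Plecháč, 1997) and in optimal design (Goodman *et al.*, 1986). Here minimizing sequences can oscillate on arbitrarily fine scales, even if the minimizer is unique. The finite element theory accordingly controls the stress and gives weak convergence of the gradient. Stabilized schemes yield strong convergence when the solution has additional smoothness (Bartels *et al.*, 2004; Boiger and Carstensen, 2010). One can also force strong convergence by changing the iteration (Solodov and Svaiter, 2000).

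We show that, under the assumptions stated below, no such change is needed. The reason is a property of the process itself: at time $t$, the sum of the step sizes, it has created no oscillations on scales much finer than $t^{-1/2}$. This leads to three results.

- In Condition $(*)$ the norm of $V$ can be replaced by the norm of $L^2$ (Theorem 1). Then $W$ may be flat in all directions on an open set.
- For isotropic scalar Dirichlet problems no growth condition is needed, provided that the domain has connected exterior and that the minimizer is unique or the load is constant (Theorem 2).
- In general, quadratic growth in $L^2$ cannot be replaced by growth of any order $q>2$ (Theorem 3). So Güler's phenomenon does occur for a boundary value problem with constant load.

## 2. The Proximal Process and Its Strong Convergence

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the usual scalar product and norm of $V$, and $\|\cdot\|_0$ for the norm of $L^2(\Omega)$. For any $u^0\in V$ and any steps $\lambda_i>0$ the process is

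$$u^i=\arg\min_{u\in V}\Big\{J(u)+\frac1{2\lambda_i}\|u-u^{i-1}\|^2\Big\},\qquad t_k=\sum_{i=1}^k\lambda_i\to\infty. \tag{2}$$

ASSUMPTION 1. *The function $W:\mathbb R^{m\times n}\to\mathbb R$ is convex and has a locally Lipschitz gradient. For some $p\ge2$ and $c,C>0$,*

$$W(\xi)\ge c|\Lambda\xi|^p-C,\qquad |D^2W(\xi)|\le C(1+|\xi|)^{p-2}\quad\text{a.e.},$$

*where $\Lambda\xi=\xi$, or else $m=n$ and $\Lambda\xi$ is the symmetric part of $\xi$.*

ASSUMPTION 2. *The functions $G:\mathbb R^m\to[0,\infty]$ and $B:L^2(\Gamma)^m\to[0,\infty]$ are convex and lower semicontinuous. Moreover, $f\in L^2\cap H^1_{\rm loc}$, $\psi\in L^2\cap W^{2,p}_{\rm loc}$, and $J$ attains a finite minimum $J^*$.*

Assumption 1 implies

$$|DW(\xi)-DW(\xi')|^2\le C(1+|\xi|+|\xi'|)^{p-2}\,\big(DW(\xi)-DW(\xi')\big):(\xi-\xi'). \tag{3}$$

Indeed, for smooth $W$ we have $DW(\xi)-DW(\xi')=H(\xi-\xi')$ with a symmetric positive semidefinite $H$, and $|Hz|^2\le|H|\,Hz:z$. The general case follows by mollification.

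CONDITION $(**)$. There are $c_0>0$ and a finite-dimensional subspace $N\subset V$ such that

$$J(v)-J^*\ge c_0\min_{z\in N}\|v-u-z\|_0^2\qquad\text{for all }v\in V,\ u\in U^0 .$$

THEOREM 1. *Let Assumptions 1 and 2 and Condition $(**)$ hold. Then the iterates (2) converge in the norm of $W^{1,p}(\Omega)^m$, and in particular in $V$, to a solution of (1).*

Two lemmas are needed. Neither uses Condition $(**)$. Put $e_k=J(u^k)-J^*$ and $d^i=u^i-u^{i-1}$.

LEMMA 1. *Let Assumptions 1 and 2 hold.*

(a) *The sequence $\{u^i\}_{i\ge1}$ is bounded in $W^{1,p}$ and converges weakly in $V$ to some $u^*\in U^0$. The numbers $e_k$ do not increase, $t_ke_k\to0$, and*

$$\|u^i-z\|^2\le\|u^{i-1}-z\|^2+2\lambda_i\big(J(z)-J(u^i)\big)\quad(z\in V), \tag{4}$$

$$\sum_{i>l}\lambda_i^{-1}\|d^i\|^2\le e_l\quad(l\ge1). \tag{5}$$

(b) *If a sequence $v^k$ converges weakly in $V$ to $u^*\in U^0$, $J(v^k)\to J^*$, and $\nabla v^k\to\nabla u^*$ in measure, then $v^k\to u^*$ in $W^{1,p}$.*

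*Proof.* (a) The inclusion $-d^i/\lambda_i\in\partial J(u^i)$ gives (4) and $J(u^{i-1})\ge J(u^i)+\|d^i\|^2/\lambda_i$, hence (5). Weak convergence to a minimizer under the condition $t_k\to\infty$ is classical (Brézis and Lions, 1978; Güler, 1991). By (4), $\sum\lambda_ie_i<\infty$. Therefore $t_ke_k\le t_le_k+\sum_{i>l}\lambda_ie_i$ for $k>l$ shows that $t_ke_k\to0$. Since $G,B\ge0$, the integrals $\int W(\nabla u^i)$ are bounded. The bound in $W^{1,p}$ follows from Assumption 1 and the Poincaré or Korn inequality

$$\|v\|_{W^{1,p}}\le C(\|\Lambda\nabla v\|_{L^p}+\|v\|_0).$$

(b) Each term of $J$ is weakly lower semicontinuous and their sum converges. Hence $\int W(\nabla v^k)\to\int W(\nabla u^*)$. As $W$ is bounded below, convergence in measure gives $W(\nabla v^k)\to W(\nabla u^*)$ in $L^1$. So $|\Lambda\nabla v^k|^p$ is equi-integrable and $\Lambda\nabla v^k\to\Lambda\nabla u^*$ in $L^p$. The last displayed inequality finishes the proof. ■

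Put $w^k=u^k-u^*$ and $r_k^2=(e_k/t_k)^{1/2}+t_k^{-2}$. By Lemma 1,

$$e_k=o(r_k^2),\qquad t_kr_k^2\to0. \tag{6}$$

Let $\varphi_r$ be a standard mollifier supported in the ball of radius $r$, and let $F^k=\varphi_{r_k}*\nabla w^k$. The next lemma says that $\nabla w^k$ does not oscillate on the scale $r_k$.

LEMMA 2. *Let Assumptions 1 and 2 hold. For every open $\omega\Subset\Omega$,*

$$\sup_{|y|\le r_k}\|\nabla w^k(\cdot+y)-F^k\|_{L^2(\omega)}\to0. \tag{7}$$

*If $p=2$, then also $DW(\nabla u^*)\in H^1_{\rm loc}$.*

*Proof.* Take $\eta\in C_c^\infty(\Omega)$ with $0\le\eta\le1$ and $\eta=1$ on $\omega$. For small $y\in\mathbb R^n$ put $\delta v=v(\cdot+y)-v$ and

$$Tv(x)=\eta^2(x)\big(v(x)-v(x+y)\big)+\eta^2(x-y)\big(v(x)-v(x-y)\big).$$

The function $Tv$ has compact support in $\Omega$, and $\int a\cdot Tv=\int\eta^2\,\delta a\cdot\delta v$. Constants below do not depend on $i$ or $y$.

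Fix $i\ge1$ and write $u=u^i$, $v=u-\psi$, $d=d^i$, $\sigma=DW(\nabla u)$. For $0<\theta\le\frac12$, the value of $v-\theta Tv$ at $x$ is a convex combination of $v(x)$, $v(x+y)$ and $v(x-y)$. The last two weights are $\theta\eta^2(x)$ and $\theta\eta^2(x-y)$. By convexity and a change of variables,

$$\int G(v-\theta Tv)\le\int G(v).$$

The trace of $u-\theta Tv$ equals that of $u$. We compare $u$ with $u-\theta Tv$ in (2) and let $\theta\to0$. This gives

$$\lambda_i^{-1}(d,Tv)+\int\delta\sigma:\nabla(\eta^2\delta v)\le\int\eta^2\,\delta f\cdot\delta v. \tag{8}$$

By Lemma 1(a), $\|\delta v\|_{L^p(\operatorname{supp}\eta)}\le C|y|$. Since $f\in H^1_{\rm loc}$, the right side of (8) is at most $C|y|^2$.

For the second term on the left, note that

$$\nabla(\eta^2\delta v)=\eta^2\delta\nabla u+\eta R,\qquad R=2\,\delta v\otimes\nabla\eta-\eta\,\delta\nabla\psi,\qquad \|R\|_{L^p}\le C|y|.$$

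The weight $M=(1+|\nabla u|+|\nabla u(\cdot+y)|)^{p-2}$ is bounded in $L^{p/(p-2)}(\operatorname{supp}\eta)$, read as $L^\infty$ if $p=2$. By (3) and the inequalities of Young and Hölder,

$$\int\delta\sigma:\nabla(\eta^2\delta v)\ge\frac12\int\eta^2\delta\sigma:\delta\nabla u-C\int M|R|^2\ge\frac12\int\eta^2\delta\sigma:\delta\nabla u-C|y|^2 .$$

For the first term put

$$L_i=\int\eta^2\big(|\delta\nabla(u^i-\psi)|^2+|\delta(u^i-\psi)|^2\big).$$

From $a\cdot(a-b)\ge\frac12(|a|^2-|b|^2)$ we get

$$(d,Tv)\ge\tfrac12(L_i-L_{i-1})+2\int\eta\,\delta\nabla d:(\delta v\otimes\nabla\eta)\ge\tfrac12(L_i-L_{i-1})-C|y|\,\|d\| .$$

We insert these bounds in (8) and apply Young's inequality to $|y|\,\|d\|$:

$$L_i-L_{i-1}+\lambda_i\int\eta^2\delta\sigma:\delta\nabla u^i\le C\lambda_i|y|^2+\lambda_i^{-1}\|d^i\|^2. \tag{9}$$

The integral in (9) is nonnegative. Summation and (5) give

$$L_k\le L_l+Ct_k|y|^2+e_l\qquad(k>l\ge1).$$

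For fixed $l$ we have $L_l\to0$ as $y\to0$. By (6), $\limsup_k\sup_{|y|\le r_k}L_k\le e_l$, and $e_l\to0$. Translation is continuous on the fixed functions $\nabla\psi$ and $\nabla u^*$. Hence $\sup_{|y|\le r_k}\|\delta\nabla w^k\|_{L^2(\omega)}\to0$, and (7) follows by averaging over $y$.

Finally, apply (9) to the constant process $u^i=u^*$. For $p=2$, (3) then gives $\int\eta^2|\delta\sigma|^2\le C|y|^2$, which is the last assertion. ■

*Proof of Theorem 1.* Let $z^k$ be the $L^2$-projection of $w^k$ onto $N$. Since $w^k\to0$ in $L^2$ and $N$ is finite-dimensional, $z^k\to0$ in $V$. Condition $(**)$ and (6) give $\|w^k-z^k\|_0=o(r_k)$. For $\omega\Subset\Omega$ it follows that

$$\|F^k\|_{L^2(\omega)}\le Cr_k^{-1}\|w^k-z^k\|_0+\|\nabla z^k\|_0\to0 .$$

By Lemma 2, $\nabla w^k\to0$ in $L^2(\omega)$. Thus $\nabla u^k\to\nabla u^*$ in measure on $\Omega$, and Lemma 1(b) applies. ■

REMARK 1. Condition $(*)$ of Kaplan and Tichatschke (1993) implies $(**)$, with $N$ the orthogonal complement of their subspace. Condition $(**)$ is much weaker: it does not prevent minimizing sequences from oscillating.

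REMARK 2. The test function $Tv$ is the classical one from the method of difference quotients. Inequality (3) and the stress regularity in Lemma 2 are known for stationary problems (Carstensen and Plecháč, 1997; Carstensen and Müller, 2002). Propagation of compactness over finite time intervals is known in viscoelasticity (Friesecke and Dolzmann, 1997). What is used here is that the loss in (9) is only $|y|^2$ per unit of time. This matches the rate $e_k=o(1/t_k)$ exactly.

## 3. Application to Microstructure and Optimal Design

EXAMPLE 1. If $G$ is strongly convex, then $(**)$ holds with $N=\{0\}$. So Theorem 1 applies to

$$\int_\Omega\big(W(\nabla u)+\alpha|u-f|^2\big)\,dx,\qquad\alpha>0,\quad f\in L^2\cap H^1_{\rm loc},$$

for every $W$ satisfying Assumption 1, scalar or vectorial. One may add an obstacle $\psi\in L^2\cap W^{2,p}_{\rm loc}$ and any of the boundary conditions named above, as long as the feasible set is nonempty.

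EXAMPLE 2. Let $m=1$, $n\ge2$ and $\xi=(\xi_1,\xi')$. The convex envelope of the double-well potential with wells $(\pm1,0)$ is

$$W(\xi)=(|\xi|^2-1)_+^2+4|\xi'|^2 .$$

Assumption 1 holds with $p=4$. Under Dirichlet conditions on $\Gamma$, convexity of the first summand and Poincaré's inequality give

$$J(v)-J^*\ge4\|\partial_2(v-u^*)\|_0^2\ge c_0\|v-u^*\|_0^2 .$$

Hence, under Assumption 2, the iterates converge in $W^{1,4}$, even if $G=0$.

In the optimal design problem (Goodman *et al.*, 1986; Kawohl *et al.*, 1991) one has $G=0$, $f=1$ and $W(\xi)=\Phi(|\xi|)$. Here $\Phi'(r)$ equals $\mu_2r$ for $r\le r_1$, is constant on $[r_1,r_2]$, and equals $\mu_1r$ for $r\ge r_2$, where $\mu_2r_1=\mu_1r_2>0$. The flat direction of $W$ turns with the unknown solution, so Poincaré's inequality is not available. The next theorem covers this problem without Condition $(**)$.

THEOREM 2. *Let $n\ge2$, let $\mathbb R^n\setminus\overline\Omega$ be connected, and consider*

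$$J(u)=\int_\Omega\big(\Phi(|\nabla u|)-fu\big)\,dx,\qquad u\in H^1_0(\Omega),\quad f\in L^2\cap H^1_{\rm loc}.$$

*Suppose that $\Phi$ is convex, $\Phi'$ is Lipschitz, $\Phi'(0)=0<\Phi'(r)$ for $r>0$, and $\Phi(r)\ge cr^2-C$ with $c>0$. If the minimizer is unique, or if $f$ is constant, then the iterates (2) converge strongly in $H^1(\Omega)$.*

*Proof.* Assumptions 1 and 2 hold with $p=2$. By Lemma 1(b) it suffices to show that $\nabla w^k\to0$ in $L^1$. Pass to any subsequence along which $|\nabla w^k|$ converges weakly in $L^2$ to some $\rho\ge0$. We must prove that $\rho=0$.

Put $\sigma=DW(\nabla u^*)\in H^1_{\rm loc}$ and $s=|\nabla u^*|$. Let $\hat\sigma=\sigma/|\sigma|$ where $\sigma\ne0$, and $\hat\sigma=0$ elsewhere. Then $\nabla u^*=s\hat\sigma$ and $-\operatorname{div}\sigma=f$. We write $a\wedge b$ for the matrix $(a_ib_j-a_jb_i)$, normed so that $|a\wedge b|^2=|a|^2|b|^2-(a\cdot b)^2$.

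*Step 1: bounds for $\rho$.* For $u\in H_0^1$ we have $J(u)-J^*=\int E(x,\nabla u)$, where

$$E(x,\xi)=\Phi(|\xi|)-\Phi(s)-\sigma\cdot(\xi-\nabla u^*)\ge|\sigma||\xi|-\sigma\cdot\xi\ge0 .$$

The function $E(x,\cdot)$ is coercive. It vanishes exactly on the segment $[\alpha,\beta]\hat\sigma$, where $[\alpha(x),\beta(x)]=\{r\ge0:\Phi'(r)=|\sigma(x)|\}$.

Since $e_k\to0$, the distance of $\nabla u^k$ from this segment tends to zero in measure. Being bounded in $L^2$, it tends to zero in $L^1$. Thus $\nabla w^k-s_k\hat\sigma\to0$ in $L^1$ for some functions $s_k$ with $\alpha-s\le s_k\le\beta-s$, and $s_k\to0$ weakly in $L^1$. The inequalities $|s_k|\le s_k+2(s-\alpha)$ and $|s_k|\le-s_k+2(\beta-s)$ yield

$$0\le\rho\le2\min\{s-\alpha,\ \beta-s\}. \tag{10}$$

In particular $\rho=0$ where $\sigma=0$. Also, $\rho>0$ only where $|\sigma|$ is one of the countably many values that $\Phi'$ takes on a nondegenerate interval. The gradient of a Sobolev function vanishes a.e. on each level set, so

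$$\rho\,\nabla|\sigma|=0\quad\text{a.e.} \tag{11}$$

Furthermore, $|\sigma\wedge\xi|^2\le2|\sigma||\xi|\,E(x,\xi)$ and $\sigma\wedge\nabla u^*=0$. The Cauchy–Schwarz inequality and (6) give

$$\|\sigma\wedge\nabla w^k\|_{L^1}\le Ce_k^{1/2}=o(r_k). \tag{12}$$

*Step 2: $\nabla(\sigma\wedge F^k)\to0$ in $L^1_{\rm loc}$.* With $r=r_k$, direct computation gives

$$\begin{aligned}\partial_j(\sigma\wedge F^k)(x)={}&\big(\partial_j\varphi_r*(\sigma\wedge\nabla w^k)\big)(x)+(\partial_j\sigma-\varphi_r*\partial_j\sigma)(x)\wedge F^k(x)\\&+\int\partial_j\varphi_r(y)\,\big(\sigma(x)-\sigma(x-y)\big)\wedge\big(\nabla w^k(x-y)-F^k(x)\big)\,dy .\end{aligned}$$

Consider the three terms in $L^1(\omega)$, $\omega\Subset\Omega$. The first tends to zero by (12). The second tends to zero because $\partial_j\sigma\in L^2_{\rm loc}$ and $F^k$ is bounded in $L^2(\omega)$. The third is bounded by a constant times the quantity in (7), since $\|\sigma-\sigma(\cdot-y)\|_{L^2(\omega)}\le C|y|$ and $\int|y||\nabla\varphi_r|\,dy\le C$.

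*Step 3: $\operatorname{curl}(\rho\hat\sigma)=0$ in $\Omega$.* Fix $\varepsilon>0$. Let $\chi$ be a smooth function with values in $[0,1]$, equal to $0$ on $[0,\varepsilon]$ and to $1$ on $[2\varepsilon,\infty)$. Put

$$\sigma_\varepsilon=\frac{\sigma}{\max\{|\sigma|,\varepsilon\}},\qquad a_k=F^k\cdot\sigma_\varepsilon,\qquad b_k=F^k-a_k\sigma_\varepsilon,\qquad X_k=\chi(|\sigma|)\,|a_k|\,\sigma_\varepsilon .$$

All these functions lie in $W^{1,1}(\omega)$ for large $k$. Since $\operatorname{curl}F^k=0$, the chain rule gives

$$\operatorname{curl}(|a_k|\sigma_\varepsilon)=\operatorname{sign}(a_k)\operatorname{curl}(a_k\sigma_\varepsilon)=-\operatorname{sign}(a_k)\operatorname{curl}b_k .$$

On the set $S=\{|\sigma|>\varepsilon\}$ we have $(b_k)_j=|\sigma|^{-2}\sum_i\sigma_i(\sigma\wedge F^k)_{ij}$ and $|\sigma\wedge F^k|=|\sigma||b_k|$. Differentiating the first identity a.e. on $S$, we obtain

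$$|\operatorname{curl}X_k|\le C_\varepsilon\Big(\big|\nabla|\sigma|\big|\,|F^k|+|\nabla(\sigma\wedge F^k)|+1_S\,|\nabla\sigma|\,|b_k|\Big).$$

Each term tends to zero in $L^1(\omega)$.

- For the first, $|F^k|\to\rho$ weakly in $L^2(\omega)$ by (7), and (11) applies.
- The second was treated in Step 2.
- For the third, $1_Sb_k$ is bounded in $L^2(\omega)$ and tends to zero in $L^1(\omega)$, by (7) and (12).

The last observation also shows that $X_k\to\chi(|\sigma|)\rho\hat\sigma$ in the sense of distributions. This limit is therefore curl-free. Now let $\varepsilon\to0$.

*Step 4: conclusion.* Let $h$ be a bounded Lipschitz function with $h(0)=0$, and let $\Psi\in C_c^\infty(\mathbb R^n)$. Then $h(u^*)\Psi\in H^1_0(\Omega)$. Step 3 and $\hat\sigma\wedge\nabla u^*=0$ give

$$\int_\Omega h(u^*)\rho\hat\sigma\wedge\nabla\Psi=0 .$$

So the zero extension of $h(u^*)\rho\hat\sigma$ is curl-free in $\mathbb R^n$. It is the gradient of a function $\zeta$. Since the exterior is connected, we may take $\zeta=0$ there, and then $\zeta\in H^1_0(\Omega)$.

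Choose $h(t)=\min\{1,(j|t|-1)_+\}$ with $j\in\mathbb N$. Since $\sigma=0$ a.e. on $\{u^*=0\}$, it is enough to show that $h(u^*)\rho=0$ for every $j$.

By (10), $\nabla(u^*+\zeta/2)$ lies a.e. in $[\alpha,\beta]\hat\sigma$. Thus $u^*+\zeta/2$ is a minimizer. If the minimizer is unique, then $\zeta=0$, as required.

Now let $f$ be constant. Minimizers of scalar functionals with quadratic growth, bounded load and zero boundary values on a Lipschitz domain are continuous on $\overline\Omega$ (Giusti, 2003, Chapter 7). So $\nabla\zeta$, and hence $\zeta$, has compact support in $\Omega$. For $\Psi\in H^1_{\rm loc}$ we therefore have $\int(\partial_i\zeta\,\partial_l\Psi-\partial_l\zeta\,\partial_i\Psi)=0$. Take $\Psi=x_i\sigma_l$ and sum over $i$ and $l$. The term

$$\sum_{i,l}x_i\,\partial_l\zeta\,\partial_i\sigma_l=h(u^*)\rho\;x\cdot\nabla|\sigma|$$

vanishes by (11). What remains is

$$(n-1)\int\sigma\cdot\nabla\zeta=\int(x\cdot\nabla\zeta)\operatorname{div}\sigma=n\int f\zeta=n\int\sigma\cdot\nabla\zeta .$$

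Hence $\int h(u^*)\rho|\sigma|=\int\sigma\cdot\nabla\zeta=0$, and again $h(u^*)\rho=0$. ■

REMARK 3. Steps 2 and 3 adapt the commutator and renormalization argument of DiPerna and Lions (1989) to a sequence that is not compact; Lemma 2 takes the place of compactness. The last identity is of Pohozaev type. Uniqueness for the planar optimal design problem was studied by Kawohl *et al.* (1991).

In practice the auxiliary problems are solved approximately, for instance by finite elements. The usual summable errors are admissible.

COROLLARY. *Let the hypotheses of Theorem 1 or Theorem 2 hold, let $\inf\lambda_i>0$, and let $\varepsilon_i\ge0$ with $\sum\varepsilon_i<\infty$. Suppose that $\tilde u^i$ minimizes $J(u)+\|u-\tilde u^{i-1}\|^2/(2\lambda_i)$ over $V$ up to an error $\varepsilon_i^2/(2\lambda_i)$ in the value. Then $\tilde u^i$ converges in $W^{1,p}$ to a solution.*

*Proof.* By strong convexity, $\tilde u^i$ lies within $\varepsilon_i$ of the exact proximal point. Proximal mappings are nonexpansive. So the exact process started at $\tilde u^l$, with steps $\lambda_{l+1},\lambda_{l+2},\dots$, stays within $\sum_{i>l}\varepsilon_i$ of the inexact one. This exact process converges strongly to a point of $U^0$. Hence $\{\tilde u^i\}$ is a Cauchy sequence in $V$, and its limit $u^*$ lies in $U^0$. Moreover,

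$$J(\tilde u^i)\le J^*+\frac{\|u^*-\tilde u^{i-1}\|^2+\varepsilon_i^2}{2\lambda_i}\to J^* ,$$

and Lemma 1(b) applies. ■

## 4. Sharpness of the Growth Condition

THEOREM 3. *For every $q>2$ there is a problem (1) with $n=2$, $m=3$, $\psi=0$ and constant $f$, satisfying Assumptions 1 and 2 with $p=2$, that has the following properties. Its minimizer $u^*$ is unique, and for some $c>0$*

$$J(v)-J^*\ge c\,\|v-u^*\|_0^q\qquad\text{whenever }\|v-u^*\|_0\le1 .$$

*For a suitable $u^0$, the process (2) with $\lambda_i=1$ does not converge strongly.*

As in Hundal (2004), the iterates will be led along a chain of quarter circles joining successive orthogonal directions. The new task is to produce this motion with a local integrand that does not depend on $x$.

*Proof. Step 1: parameters.* Let $\Omega=(0,2\pi)\times(0,1)$. Fix $\alpha$ with $2/q<\alpha<1$, and put

$$N_\nu=\lceil2^{\alpha\nu^9}\rceil,\qquad\delta_j=2^{-j^3}.$$

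Let $\nu_0$ be a large integer and $j_0=\nu_0^3$. For $j\ge j_0$ define $\nu=\nu(j)$ by $\nu^3\le j<(\nu+1)^3$. All constants below are independent of $j$ and $\nu_0$. Comparing leading powers of $\nu$ gives $N_\nu\ge2N_{\nu-1}$ for large $\nu_0$, and

$$N_{\nu+1}\delta_{j-1}+N_\nu^{-1}\le C2^{-j},\qquad\delta_{(\nu-1)^3}\le CN_\nu^{-1},\qquad N_\nu^{-q}\le C\delta_{j+1}^2. \tag{13}$$

Put $\Delta_j=\frac\pi2\big((\nu+1)^3-\nu^3\big)^{-1}$ and $\theta_j=(j-\nu^3)\Delta_j$. Then $\sum_{j\ge j_0}\Delta_j^2\le C/\nu_0$. Define functions of $x_1$ by

$$\begin{aligned}\gamma_j&=\cos\theta_j\cos N_\nu x_1+\sin\theta_j\cos N_{\nu+1}x_1,\\ \phi_{j,1},\ \phi_{j,2}&=\mp\sin\theta_j\cos N_\nu x_1+\cos\theta_j\cos N_{\nu+1}x_1,\\ \phi_{j,3},\ \phi_{j,4}&=\mp\sin\theta_j\sin N_\nu x_1+\cos\theta_j\sin N_{\nu+1}x_1 .\end{aligned}$$

They satisfy

$$\gamma_{j+1}=\cos\Delta_j\,\gamma_j+\sin\Delta_j\,\phi_{j,1},\qquad\sum_{l=1}^4\phi_{j,l}^2=2,\qquad\int_0^{2\pi}\gamma_j\phi_{i,l}\,dx_1\ge0\quad(i\le j). \tag{14}$$

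For $l=1$ the last integral is $\pi\sin(\theta_j-\theta_i)$ if $\nu(i)=\nu$, is $\pi\cos\theta_i\cos\theta_j$ if $\nu(i)=\nu-1$, and is zero otherwise. The other cases are immediate.

Divide $(2^{-j},2^{1-j})$ into four equal intervals $I_{j,l}$. Let $\chi_{j,l}(x_2)$ be the distance from $x_2$ to the complement of $I_{j,l}$, and put

$$g(x)=\sum_{j\ge j_0}\sum_{l=1}^4\delta_j\,\chi_{j,l}(x_2)\,\phi_{j,l}(x_1).$$

By (13), $|g|$ and the Lipschitz constant of $g$ are at most $C$. By (14), the number $\kappa=1+\int_0^1g^2\,dx_2$ does not depend on $x_1$.

*Step 2: the functional.* Write $u=(u_0,u_1,u_2)$ and $\xi=(\xi_0,A)$, where $\xi_0$ stands for $\nabla u_0$ and $A_{il}$ for $\partial_lu_i$ $(i,l=1,2)$. For $s\in\overline\Omega$ let

$$Z(s)=\{A:\ |A_{11}|\le2,\ A_{12}=0,\ -2\le A_{21}-g(s)A_{11}\le0,\ |A_{22}|\le2\}.$$

Let $\mu$ range over the probability measures on the compact set $\{(s,A'):s\in\overline\Omega,\ A'\in Z(s)\}$. Denote the barycenter of $\mu$ by $(\bar s,\bar A)$, and define

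$$W(\xi)=\frac12\min_\mu\Big\{\int|s|^2d\mu+|\xi_0-\bar s|^2+|A-\bar A|^2\Big\}.$$

This is the Moreau envelope of a closed convex function with compact domain. So Assumption 1 holds with $p=2$. Completing squares gives, for $x\in\overline\Omega$,

$$E(x,\xi):=W(\xi)-x\cdot\xi_0+|x|^2=\frac12\min_\mu\Big\{\int|s-x|^2d\mu+|\xi_0-\bar s-x|^2+|A-\bar A|^2\Big\}.$$

Since $g$ is Lipschitz, $\bar A_{21}-g(x)\bar A_{11}\le C\int|s-x|\,d\mu$. Therefore

$$|\xi_0-2x|+|A_{12}|+\big(A_{21}-g(x)A_{11}\big)_+\le C\sqrt{E(x,\xi)}. \tag{15}$$

Taking for $\mu$ a Dirac measure at a point $(x,A')$ gives

$$E\big(x,(2x,A)\big)\le\tfrac12\operatorname{dist}^2\big(A,Z(x)\big). \tag{16}$$

Let

$$J(u)=\int_\Omega\big(W(\nabla u)+|u_1|^q+|u_2|^q+2u_0\big)\,dx ,$$

subject to $u_0=|x|^2$ on $\Gamma$ and $u_1=u_2=0$ on the sides $x_1=0$ and $x_1=2\pi$. Integration by parts shows that $u^*=(|x|^2,0,0)$ is a minimizer and that

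$$J(u)-J^*=\int_\Omega\big(E(x,\nabla u)+|u_1|^q+|u_2|^q\big)\,dx .$$

Uniqueness and growth of order $q$ follow from (15).

*Step 3: consequences of small energy.* Let $v=u-u^*$ with $\|v\|\le C$ and $e=J(u)-J^*\le C$. Put $h=g\,\partial_1v_1-\partial_1v_2$. By (15),

$$\|\partial_2v_1\|_0+\|h_-\|_0\le C\sqrt e,\qquad\text{and also}\qquad\|v_1\|_0\le Ce^{1/q}.$$

Since $\int h=-\int v_1\,\partial_1g$, we get

$$\|h\|_{L^1}\le Ce^{1/q}. \tag{17}$$

For a Lipschitz function $\Theta$ put $\bar\Theta(x_1)=\int_0^1\Theta\,dx_2$. Integration by parts in $x_1$ and Poincaré's inequality in $x_2$ give

$$\Big|\int_\Omega(\Theta-\bar\Theta)\,\partial_1v_1\Big|\le C\|\partial_1\Theta\|_\infty\sqrt e. \tag{18}$$

With $\chi=\chi_{j,1}$ we have

$$\delta_j\int_\Omega\chi^2\phi_{j,1}\,\partial_1v_1=\int_\Omega\chi h\ge-C\sqrt e .$$

Apply (18) to $\Theta=\chi^2\phi_{j,1}$. Using $\int_0^1\chi^2\ge8^{-j}/C$ and $N_{\nu+1}\le C/\delta_j$, we obtain

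$$\int_\Omega\phi_{j,1}\,\partial_1v_1\ge-C\,8^j\delta_j^{-1}\sqrt e. \tag{19}$$

*Step 4: comparison functions.* Put $z_j=(0,\beta_j,\zeta_j)$, where

$$\beta_j=\int_0^{x_1}\gamma_j,\qquad m_j(x_2)=\frac1{2\pi}\int_0^{2\pi}g\gamma_j\,dx_1,\qquad\zeta_j=\int_0^{x_1}(g\gamma_j-m_j).$$

Then $u^*+z_j$ satisfies the boundary conditions.

Consider the strip $x_2\in I_{i,l}$. If $\nu(i)\le\nu-2$, the product $\phi_{i,l}\gamma_j$ contains only frequencies at least $N_\nu/2$. Otherwise $\delta_i\le C/N_\nu$ by (13). In both cases

$$|\beta_j|+|\zeta_j|+|\partial_2\zeta_j|+|m_j|\le C/N_\nu. \tag{20}$$

By (14), $m_j\ge0$ on the strips with $i\le j$. On the other strips $|m_j|\le C\delta_{j+1}$, and outside the strips $m_j=0$. So, for large $\nu_0$, the matrix $\nabla(\beta_j,\zeta_j)$ lies within $C\delta_{j+1}$ of $Z(x)$. From (16), (20) and (13),

$$J(u^*+z_j)-J^*\le C\delta_{j+1}^2. \tag{21}$$

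For $v$ as in Step 3, (20) gives

$$(v,z_j)=\int_\Omega(1+g^2)\gamma_j\,\partial_1v_1-\int_\Omega hg\gamma_j+O(N_\nu^{-1}).$$

Apply (17), then (18) with $\Theta=g^2\gamma_j$, and then (13). The result is

$$(v,z_j)=\kappa\int_\Omega\gamma_j\,\partial_1v_1+O(2^{-j})\qquad\text{if }e\le C\delta_{j-1}^2. \tag{22}$$

*Step 5: the iterates.* Start at $u^0=u^*+z_{j_0}$ and put $v^k=u^k-u^*$. Let $k_{j_0-1}=0$, and let $k_j=(\delta_j\delta_{j+1})^{-1}$ for $j\ge j_0$. By (4), $\|v^k\|\le\|v^0\|\le C$ and $e_k\le C/k$. By (21), $e_0\le C\delta_{j_0+1}^2$. So (22) applies to both $v^{k_{j-1}}$ and $v^{k_j}$. Put

$$a_j=\int_\Omega\gamma_j\,\partial_1v_1^{k_{j-1}},\qquad b_j=\int_\Omega\gamma_j\,\partial_1v_1^{k_j}.$$

Sum (4) with $z=u^*+z_j$ over $k_{j-1}<i\le k_j$. By (21), the accumulated error is at most $Ck_j\delta_{j+1}^2\le C2^{-j}$. Expanding the squares and using (22), we get

$$\kappa(b_j-a_j)\ge\tfrac12\big(\|v^{k_j}\|^2-\|v^{k_{j-1}}\|^2\big)-C2^{-j}.$$

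At the index $k_j$ the right side of (19) is at least $-C8^j(\delta_{j+1}/\delta_j)^{1/2}\ge-C2^{-j}$. The first identity in (14) therefore gives

$$a_{j+1}\ge b_j-C\Delta_j^2-C2^{-j}.$$

Finally, $a_{j_0}=\pi$, and $\|v^0\|^2=\kappa\pi+O(2^{-j_0})$ by (22). Adding these inequalities, we find

$$b_j\ge\pi-\frac{\|v^0\|^2}{2\kappa}-\frac C{\nu_0}\ge\frac\pi2-\frac{C'}{\nu_0}\ge1\qquad\text{for all }j\ge j_0,$$

if $\nu_0$ is large. Hence $\|u^{k_j}-u^*\|\ge\pi^{-1/2}$ for all $j\ge j_0$. The weak limit of the iterates is $u^*$, so they do not converge strongly. ■

REMARK 4. By Lemma 1(b), the gradients in Theorem 3 do not even converge in measure. The example also shows that, for general integrands, uniqueness of the minimizer does not imply strong convergence, although it does in Theorem 2.

REMARK 5. The results give no rate of convergence, and the Corollary prescribes tolerances rather than mesh sizes. We do not know whether the hypothesis $f\in H^1_{\rm loc}$ can be weakened, or whether Theorem 2 holds for a nonconstant load with several minimizers.
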